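# Learning Upward-Closed Sets of Words with Almost No Wasted Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Valk-Jantzen lemma recovers an upward-closed set $U$ of words from an oracle that tells which ideals meet $U$. Aristote derived it from automata learning, by a reduction of exponential cost. We determine the number of queries needed for every individual $U$, up to an additive polynomial term.

There are $\beta(U)$ specific queries that no correct algorithm can avoid, and their number may be exponential in the size $n$ of the minimal automaton of $U$. Over a fixed alphabet, we compute this automaton with these queries and only $O(n^2)$ others on average, in expected time $\beta(U)\cdot\mathrm{poly}(n)$. We also give a deterministic version of the query bound, and a finer bound that is optimal over a range of parameters. The main tool is a random walk that answers equivalence queries.

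## 1 Introduction

#### Upward-closed sets and ideal queries

Valk and Jantzen showed in 1985 how to compute the minimal elements of an upward-closed subset of $\mathbb N^d$ from intersection tests [18]. Goubault-Larrecq later carried this over to other well quasi-orders, among them subword orderings [7].

Let $(\Sigma,\preceq)$ be a quasi-ordered alphabet with $k$ letters. For words, write $u\le v$ when $u$ can be obtained from $v$ by deleting some letters and lowering others. Upward-closed sets do not distinguish equivalent letters, so we assume that $\preceq$ is antisymmetric. By Higman's lemma, an upward-closed set has finitely many minimal words, and is therefore regular.

An *ideal* is a non-empty, downward-closed, directed set. It is *principal* if it has the form ${\downarrow}w$. An *atom* is either a *letter atom* $a^?=\{\varepsilon\}\cup\{c\in\Sigma\mid c\preceq a\}$, or a *star* $\Gamma^*$ with $\Gamma\subseteq\Sigma$ non-empty and downward-closed. A *product* is a finite, possibly empty, concatenation of atoms. We use three standard facts [8, §2 and Theorem 4.11]:

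- the ideals of $\Sigma^*$ are exactly the languages of products;
- every downward-closed set is a finite union of ideals;
- an ideal included in a finite union of downward-closed sets is included in one of them.

A *query* to an unknown upward-closed set $U$ gives a product and asks whether it meets $U$. The query ${\downarrow}w$ thus tests whether $w\in U$.

#### Active learning

Angluin's algorithm learns a deterministic finite automaton (DFA) from membership and equivalence queries [2]. Aristote simulated both kinds by ideal queries. Below, the *minimal quasi-ordered automaton* is the minimal complete DFA, with its states ordered by inclusion of their languages.

**Theorem 1** ([3, Theorem 10]). *The minimal quasi-ordered automaton of an upward-closed $U\subseteq\Sigma^*$ can be computed from queries to $U$.*

Membership queries alone would not suffice, even for sets with at most two minimal words [16, Theorem 4].

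#### Counting queries

Let $\partial^+U$ be the set of ideals ${\downarrow}b$ with $b$ minimal in $U$, and let $\partial^-U$ be the set of maximal ideals disjoint from $U$. Their union $\partial U$ is the *border* of $U$. We use three parameters:

- $\beta(U)=|\partial U|$;
- $n(U)$, the number of states of the minimal DFA of $U$;
- $\ell(U)$, the least integer $\ell\ge2$ such that every ideal of $\partial U$ is a product of at most $\ell$ atoms.

We will see that $\ell(U)\le 2n(U)$. In contrast, the words of length at least $m$ over an unordered alphabet have $n(U)=m+1$ and $\beta(U)=k^m+k^{m-1}$.

Our randomized algorithms are *Las Vegas*: they halt with probability one and never give a wrong output. Logarithms are in base 2, and asymptotic bounds are stated for $n\ge2$.

**Theorem 2.** *Any algorithm as in Theorem 1 asks at least $\beta(U)$ queries on every $U$. Conversely, suppose $n(U)\le n$ and $\ell(U)\le\ell\le2n$. The minimal quasi-ordered automaton of $U$ can be computed:*

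1. *by a Las Vegas algorithm with $\beta(U)+O(kn^2+k^2n\ell)$ expected queries and expected time $\beta(U)\cdot\mathrm{poly}(k,n)$;*
2. *by a deterministic algorithm with $\beta(U)+O(k^3n\ell\log n)$ queries;*
3. *by a Las Vegas algorithm with $\beta(U)+O(k^3n\ell\log n/\log\ell)$ expected queries.*

*The first two algorithms are given only the alphabet. The third is also given $\ell$.*

We claim no time bound for items 2 and 3. The additive terms of items 1 and 3 are optimal in the following cases.

**Theorem 3.** *In each case below, every Las Vegas algorithm, even one given $n$ and $\ell$, asks the stated expected number of queries on some $U$ with $n(U)\le n$ and $\ell(U)\le\ell$.*

1. *For $\ell=4$ and suitable quasi-ordered alphabets with $k=\Theta(n)$ letters: $\beta(U)+\Omega(kn^2)$.*
2. *For three unordered letters and $C\log n\le\ell\le\sqrt n$, where $C$ is an absolute constant: $\beta(U)+\Omega(n\ell\log n/\log\ell)$.*

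The closest quantitative results concern monotone Boolean functions and pattern mining. There the border is a classical lower bound, see [15] and [11, Lemma 2.1]. The algorithms of Gainanov [6] and of Gunopulos et al. [9] exceed it by a multiplicative factor, and Kurz [11] studies the best such factor. Hegedüs [10] answers an equivalence query by checking a set of points that specifies the hypothesis, at the price of one such set per hypothesis. We pay for the border only once, with coefficient one.

#### Structure and contributions

Section 2 proves that the border must be queried, and explains why the proof of Theorem 1 can ask much more. Our first contribution, in Section 3, is that a small random modification of an ideal can reveal that it is not on the border. Section 4 derives from this our main contribution, an equivalence test that asks few queries outside $\partial U$, whatever the hypothesis. Section 5 combines the test with known learners to prove Theorem 2, and Section 6 proves Theorem 3. Section 7 returns to the setting of Valk and Jantzen.

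## 2 The queries that cannot be avoided

Two upward-closed sets *agree* on an ideal when both meet it or neither does. The next lemma adapts the classical Boolean argument to ideals.

**Lemma 4.** *Let $H$ and $U$ be upward-closed.*

1. *If $H$ and $U$ agree on $\partial H$, then $H=U$.*
2. *If a finite set $Z$ of ideals does not include $\partial U$, then some upward-closed $U'\ne U$ agrees with $U$ on $Z$.*

*Proof.* For item 1, the minimal words of $H$ lie in $U$, so $H\subseteq U$. The complement of $H$ is the union of $\partial^-H$, so it is disjoint from $U$.

For item 2, suppose first that $Z$ omits ${\downarrow}b\in\partial^+U$, and take $U'=U\setminus\{b\}$. If $U$ and $U'$ disagree on $I$, then $I\cap U=\{b\}$. Any word of $I$ has a common upper bound with $b$ in $I$. This bound lies in $U$, so it is $b$. Hence $I={\downarrow}b$.

Suppose now that $Z$ omits $P\in\partial^-U$. Let $U'$ be the complement of the union of those ideals of $Z$ that are disjoint from $U$. It agrees with $U$ on $Z$. If $U'=U$, then $P$ is included in one of those ideals, and equals it by maximality, a contradiction. ∎

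A correct algorithm must therefore query all of $\partial U$, which is the first assertion of Theorem 2. Call a query *wasted* if it is not in $\partial U$. Our algorithms store all answers and never ask about the same ideal twice, so it remains to count wasted queries.

To test a hypothesis, the algorithm of [3] goes through the strictly increasing paths of its automaton. This can be expensive even when the hypothesis is correct.

**Example 5.** Over the unordered alphabet $\{a_1,\dots,a_k\}$, let $U$ be the complement of ${\downarrow}(a_1\cdots a_k)$. Its minimal words are the $a_ja_i$ with $i\le j$, so $\beta(U)=k(k+1)/2+1$, and $n(U)=k+2$. Every non-empty subword of $a_1\cdots a_k$, followed by $a_1$, labels a strictly increasing path to the accepting state. The algorithm of [3] thus asks at least $2^k-1$ queries.

By Lemma 4, one could test $H$ by querying $\partial H$ instead. However, a wrong hypothesis may have an enormous border, most of which gets the predicted answer without belonging to $\partial U$. The difficulty is to choose the order of these queries.

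## 3 Small steps between ideals

For a product $P$ and $t\ge1$, let $w_t(P)$ be the word obtained by replacing each $a^?$ by $a$ and each $\Gamma^*$ by $\gamma^t$, where $\gamma$ lists the letters of $\Gamma$. This word belongs to $P$, and lies above every word of $P$ of length at most $t$.

A product is *reduced* if none of its atoms is included in an adjacent star. Deleting such atoms one at a time reduces any product without changing its language.

An *embedding* of $A_1\cdots A_m$ in $B_1\cdots B_r$ is a non-decreasing map $f\colon\{1,\dots,m\}\to\{1,\dots,r\}$ such that $A_i\subseteq B_{f(i)}$ for all $i$, and $B_{f(i)}$ is a star whenever $f(i)=f(i+1)$. The following is known [1, 8]; we include a short proof.

**Lemma 6.** *A product $P$ is included in a product $Q$ if and only if it embeds in $Q$. Every ideal has a unique reduced product.*

*Proof.* An embedding clearly gives an inclusion. Conversely, let $P\subseteq Q=B_1\cdots B_r$, the case $r=0$ being trivial. Write $w_{2r}(P)=v_1\cdots v_r$ with $v_j\in B_j$. Send each letter atom of $P$ to the index of the factor containing its letter. For a star $\Gamma^*$, one of the $r$ consecutive copies of $\gamma\gamma$ lies within a single $v_j$, and we send the star to $j$. This is an embedding, because an atom containing a word of length at least two is a star.

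Now let $h$ embed a reduced product in itself. If $i$ is the largest index with $h(i)>i$, then $h(i)=h(i+1)=i+1$. Thus $A_{i+1}$ is a star including $A_i$, which is excluded. By symmetry $h(i)<i$ is also impossible, so $h$ is the identity. Embeddings compose, so embeddings in both directions between two reduced products are mutually inverse. The two products then have the same atoms. ∎

In particular, the reduced product of an ideal is a shortest one.

**Definition 7** (random steps). To *step down* from ${\downarrow}w$, choose uniformly a position of $w$ and an element of $\Sigma\cup\{\varepsilon\}$, and substitute that element at that position. If the resulting word $w'$ satisfies $w'<w$, the step yields ${\downarrow}w'$. Otherwise, or if $w=\varepsilon$, it fails.

To *step up* from an ideal with reduced product $A_1\cdots A_m$, choose uniformly a *site* $i\in\{0,\dots,m\}$ and one of the following $k^2+2k$ operations, where $c,d\in\Sigma$:

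- insert $c^?$ after the first $i$ atoms;
- insert $c^?d^?$ after the first $i$ atoms;
- replace $A_i$ by $c^?$ (this does nothing if $i=0$).

The step yields the resulting ideal if that ideal is strictly larger, and fails otherwise.

Put $\Delta(U)=3k^2(\ell(U)+2)$. The probability in the next statement does not depend on the length of $I$. This will let us use arbitrarily complicated hypotheses.

**Proposition 8.** *Let $I$ be an ideal outside $\partial U$.*

1. *If $I$ is principal and meets $U$, a step down yields an ideal meeting $U$ with probability at least $1/\Delta(U)$.*
2. *If $I$ is disjoint from $U$, a step up yields an ideal disjoint from $U$ with probability at least $1/\Delta(U)$.*

*Proof.* Write $\ell=\ell(U)$. For item 1, let $I={\downarrow}w$, and take a minimal word $b$ of $U$ with $b<w$. Then $|b|\le\ell$. If $|w|>|b|$, at least $|w|-|b|$ positions can be deleted while staying above $b$. If $|w|=|b|$, some position can be lowered while staying above $b$. The proportion of suitable positions is at least $\max(1,|w|-\ell)/|w|\ge1/(\ell+1)$. The right substitution is then chosen with probability at least $1/(k+1)$.

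For item 2, let $P=A_1\cdots A_m$ be the reduced product of $I$. Let $Q=B_1\cdots B_r$ be the reduced product of an ideal of $\partial^-U$ strictly including $I$, so that $r\le\ell$. Fix an embedding $f$ of $P$ in $Q$.

Call a site *good* if some operation there gives a reduced product $P'$, different from $P$, with $P\subseteq P'\subseteq Q$. By Lemma 6, such a $P'$ strictly includes $I$. It is also disjoint from $U$.

*Every site $i$ with $f(i)=f(i+1)$ is good.* If $A_i$ or $A_{i+1}$ is a letter atom, insert a second copy of it. Otherwise these atoms are incomparable stars $\Gamma^*$ and $\Theta^*$. Insert $c^?d^?$ with $c\in\Theta\setminus\Gamma$ and $d\in\Gamma\setminus\Theta$. In both cases the product stays reduced, and the new atoms are included in the star $B_{f(i)}$.

*If $f$ is injective, some site is good.* There are three cases.

- Some letter atom $A_i=a^?$ differs from $B_{f(i)}$. If $B_{f(i)}$ is a star, duplicate $A_i$. If $B_{f(i)}=c^?$, replace $A_i$ by $c^?$. An adjacent star omits $a$, hence omits $c$, so the result is reduced.
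- Some star $A_i=\Gamma^*$ differs from $B_{f(i)}=\Theta^*$. Insert $c^?d^?$ after it, with $c\in\Theta\setminus\Gamma$ and $d\in\Gamma$. If $A_{i+1}$ is a star, take $d$ outside it, which is possible since $P$ is reduced.
- We have $A_i=B_{f(i)}$ for all $i$. Since $P\ne Q$, the image of $f$ omits some maximal non-empty block $B_j\cdots B_{j'}$. If this block is a single letter atom, insert it at the corresponding site. Otherwise insert $c^?d^?$ there, with letters $c\in B_j$ and $d\in B_{j'}$. Take $c$ outside $B_{j-1}$ if that atom is a star, and $d$ outside $B_{j'+1}$ if that atom is a star. This is possible since $Q$ is reduced.

At least $m-r$ sites satisfy $f(i)=f(i+1)$. The proportion of good sites is therefore at least
$$\frac{\max(1,m-\ell)}{m+1}\ge\frac1{\ell+2}.$$
There are at most $3k^2$ operations at each site, and the bound follows. ∎

## 4 An equivalence test by random walk

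Let $H$ be an upward-closed hypothesis. An ideal of $\partial H$ is a *counterexample* if $H$ and $U$ disagree on it. It is *spurious* if they agree on it but it is not in $\partial U$.

Proposition 8 could be used to detect spurious ideals, but querying the result of a step would usually waste a query. We therefore push that result back to the border of $H$. Define a random *guard* of $I\in\partial H$ as follows.

- If $I\in\partial^+H$, step down to an ideal $J$. By minimality, $J$ is disjoint from $H$. The guard is an ideal of $\partial^-H$ including $J$.
- If $I\in\partial^-H$, step up to an ideal $J$. By maximality, $J$ meets $H$. The guard is an ideal of $\partial^+H$ included in $J$.

Any fixed rule may select the guard once $J$ is drawn. If the step fails, there is no guard.

**Lemma 9.** *The guard of a spurious ideal is a counterexample with probability at least $1/\Delta(U)$.*

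*Proof.* In the first case, whenever $J$ meets $U$, the guard meets $U$ but not $H$. In the second, whenever $J$ is disjoint from $U$, the guard meets $H$ but not $U$. Apply Proposition 8. ∎

The procedure $\mathrm{Test}(H)$ starts with no ideal marked as visited.

1. If all of $\partial H$ is visited, return "equal". Otherwise let $I$ be any unvisited ideal of $\partial H$.
2. Visit $I$: obtain its answer from memory or from the oracle. If $I$ is a counterexample, return it.
3. Draw a guard $G$ of $I$. If $G$ exists and is unvisited, set $I:=G$ and go to 2. Otherwise go to 1.

The query that checks $I$ is thus itself needed for testing $H$, and is checked in its turn.

**Proposition 10.** *$\mathrm{Test}(H)$ returns "equal" if $H=U$, and a counterexample otherwise. The expected number of ideals outside $\partial U$ that it visits is at most $\Delta(U)+1$.*

*Proof.* No ideal is visited twice, so the call ends, and its answer is correct by Lemma 4.

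Every visit to a spurious ideal is followed by a fresh draw. Conditionally on the past, this draw gives a counterexample with probability at least $1/\Delta(U)$. A counterexample cannot have been visited earlier in the call, so it is visited next and the call ends. The probability of more than $j$ spurious visits is thus at most $(1-1/\Delta(U))^j$, and their expected number is at most $\Delta(U)$. The only other visit that may fall outside $\partial U$ is the final counterexample. ∎

Randomness can be removed with multiplicative weights, in the manner of [14]. Let $\mathcal C_t$ be the class of upward-closed sets $V$ with $n(V)\le t$. It can be listed, and $|\mathcal C_t|\le2^tt^{kt}$.

**Proposition 11.** *The guards can be chosen deterministically so that any $e$ successive calls to $\mathrm{Test}$ waste in total at most*
$$2e+n+\Delta(U)\,(n+\log|\mathcal C_n|)$$
*queries, where $n=n(U)$ is unknown to the algorithm.*

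*Proof.* Give each upward-closed $V$ the initial weight $2^{-n(V)}/|\mathcal C_{n(V)}|$. These weights sum to at most 1.

Consider the $t$-th execution of step 3, counted over all calls. Let $S$ be the set of those $V\in\mathcal C_t$ for which $I$ would be spurious if $V$ were the target. Each outcome of the draw, including failure, defines an update. The weight of $V\in S$ becomes zero if the outcome is a counterexample for $V$, and is multiplied by $1+1/\Delta(V)$ otherwise. Weights outside $S$ do not change.

By Lemma 9, the average factor applied to $V\in S$ is at most $(1-1/\Delta(V))(1+1/\Delta(V))\le1$. Some outcome therefore does not increase the total weight, and a finite search finds one. Use that outcome, and perform its update unless the guard turns out to be a counterexample for $U$.

The weight of $U$ never decreases and never exceeds 1. When $t\ge n$, each update that follows a spurious visit multiplies it by $1+1/\Delta(U)\ge2^{1/\Delta(U)}$. There are thus at most $\Delta(U)(n+\log|\mathcal C_n|)$ such updates. The remaining wasted visits are those with $t<n$, and at most the last two of each call. ∎

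We still have to compute guards and unvisited ideals. We cannot afford to list all of $\partial H$, which may be far larger than $\partial U$.

Consider the minimal DFA of $H$, with $n$ states. Let $L_q$ be the language of a state $q$, let $D_q$ be its complement, and let $\Gamma_q=\{a\mid qa=q\}$. We have $L_q\subseteq L_{qa}\subseteq L_{qc}$ whenever $a\preceq c$. Hence $\Gamma_q$ is downward-closed, and the only cycles are loops.

An accepting state has $D_q=\varnothing$. For any other state,
$$D_q=\Gamma_q^*\cup\bigcup_{a\notin\Gamma_q}\Gamma_q^*\,a^?\,D_{qa},$$
where $\Gamma_q^*$ is the empty product if $\Gamma_q=\varnothing$. For such a state, we obtain:

$(\ast)$ Every maximal ideal of $D_q$ is $\Gamma_q^*$, or is $\Gamma_q^*a^?P$ with $a\notin\Gamma_q$ and $P$ a maximal ideal of $D_{qa}$. Every minimal word of $L_q$ is $ay$ with $a\notin\Gamma_q$ and $y$ minimal in $L_{qa}$.

By induction, minimal words have fewer than $n$ letters. Maximal ideals are products of at most $2n$ atoms, taken from the set $\mathcal A$ of all letter atoms and all stars $\Gamma_q^*$. This proves $\ell(H)\le2n(H)$. It also shows that a product $R$ meets $L_q$ exactly when $w_n(R)\in L_q$.

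**Lemma 12.** *Given this DFA, one can compute:*

1. *in polynomial time, a minimal word of $L_q$ inside a given product that meets $L_q$;*
2. *in polynomial time, a maximal ideal of $D_q$ including a given product $P\subseteq D_q$;*
3. *in time $M\cdot\mathrm{poly}(k,n)$, a list of $\min(M,\beta(H))$ distinct ideals of $\partial H$, for any given $M\ge1$.*

*Proof.* (1) If the product is $R$, start from $w_n(R)$, and delete or lower single letters as long as the word stays in $L_q$.

(2) Give $A\in\mathcal A$ the weight $(2n+1)^{h(A)}$, where $h(A)$ counts the atoms of $\mathcal A$ included in $A$. The weight of a product is the sum of the weights of its atoms. Consider reduced products of at most $2n$ atoms from $\mathcal A$.

Let $R\subsetneq R'$ be two of them, and fix an embedding. Since $R$ is reduced, the atoms sent to an atom $B$ of $R'$ either form a single copy of $B$, or are all strictly included in $B$. In the latter case, which includes an empty preimage, their total weight is less than that of $B$. This case occurs at least once, so $R'$ is heavier than $R$.

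A heaviest such $R$ with $P\subseteq R\subseteq D_q$ is therefore a maximal ideal of $D_q$. The conditions on $R$ can be checked from left to right. It suffices to remember, for the current prefix $R_0$:

- its length and its last atom;
- the state reached from $q$ on $w_n(R_0)$;
- the longest prefix of $P$ that embeds in $R_0$, which is updated greedily.

Finding $R$ is thus a heaviest-path problem in an acyclic graph of polynomial size, with weights of polynomial bit length.

(3) We truncate a recursion analogous to the one for prime implicants of decision diagrams [5]. For each state $q$, we compute a list of $M$ minimal words of $L_q$ and a list of $M$ maximal ideals of $D_q$, or all of them when there are fewer. Accepting states are immediate.

For another state, treat its successors first. Form the candidates of $(\ast)$ from their lists, apply items 1 and 2, remove duplicates, and truncate. If the successors' lists of a given kind are complete, nothing of that kind is missed before truncation. Otherwise some successor $qa$ has $M$ entries, and it suffices to show that they give distinct results.

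Suppose $ay$ is lowered to $z\in L_q$. Either $z\le y$, or $z=cz'$ with $c\preceq a$ and $z'\le y$. In the first case $z\in L_{qa}$, and in the second $z'\in L_{qa}$. By minimality, $y$ is $z$ or $z'$, and in either case a suffix of $z$. Distinct minimal words are incomparable, so they cannot both be suffixes of $z$.

Suppose $\Gamma_q^*a^?P$ is enlarged to $Q\subseteq D_q$. The set $a^{-1}Q=\{y\mid ay\in Q\}$ is an ideal. Indeed, it is the suffix of $Q$ starting at the first atom containing $a$, with that atom removed if it is a letter atom. Since $P\subseteq a^{-1}Q\subseteq D_{qa}$, maximality gives $P=a^{-1}Q$. So $Q$ determines $P$.

The two lists of the initial state give the result. ∎

Items 1 and 2 compute guards. To find unvisited ideals, $\mathrm{Test}$ scans the list of item 3, and doubles $M$ whenever a list of $M$ entries is exhausted. A call with $v$ visits then takes time $v\cdot\mathrm{poly}(k,n(H))$.

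## 5 Proofs by active learning

It suffices to find a DFA for $U$, since minimizing it and ordering its states takes polynomial time [3, Proposition 7].

*Proof of Theorem 2, item 1.* We use the Rivest-Schapire version of Angluin's algorithm [17]. It learns a language with an $n$-state DFA using at most $n$ equivalence queries, on DFAs with at most $n$ states, and $O(kn^2+n\log m)$ membership queries. Here $m$ bounds the lengths of the counterexamples. Its time is polynomial in $k$, $n$ and $m$.

We answer an equivalence query on a language $H$ as follows. By [3, Proposition 7], we can decide in polynomial time whether $H$ is upward-closed. If it is not, we also obtain words $w\le w'$ with $w\in H$ and $w'\notin H$. Then $w$ is a counterexample if $w\notin U$, and $w'$ is one otherwise. This costs one query.

If $H$ is upward-closed, we run $\mathrm{Test}(H)$. A counterexample ${\downarrow}b\in\partial^+H$ gives the word $b\in H\setminus U$. A counterexample $P\in\partial^-H$ contains a minimal word of $U$, so $w_t(P)\in U\setminus H$ for every $t\ge\ell$. Trying $t=1,2,4,\dots$ finds such a word with $O(\log\ell)$ queries.

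All these words have length polynomial in $k$ and $n$. By Proposition 10, the expected number of wasted queries is at most
$$O(kn^2+n\log(kn))+n\bigl(\Delta(U)+O(\log\ell)\bigr)=O(kn^2+k^2n\ell).$$
Each call to $\mathrm{Test}$ makes at most $\beta(U)+\Delta(U)+1$ visits on average. The time bound follows from Lemma 12. ∎

**Remark 13.** The time bound alone needs no randomness. Replace step 3 by querying all $O(k^2n)$ possible guards of $I$, returning any counterexample among them and otherwise going to step 1. By Lemma 9, the first spurious ideal then ends the call, so at most $\beta(U)+1$ ideals are selected in step 1. The number of queries, however, gains a multiplicative factor.

For the other two items we use the halving algorithm [13], with the trade-off between membership and equivalence queries of [4].

*Proof of Theorem 2, items 2 and 3.* Fix an integer $s\ge2$. For $N=1,2,4,\dots$, set $S=\mathcal C_N$ and repeat the following while $S$ is non-empty.

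- If the proportion of members of $S$ containing some word $w$ lies in $[1/s,1-1/s]$, query ${\downarrow}w$.
- Otherwise let $H$ be the upward-closed set of words belonging to more than half the members of $S$. Run $\mathrm{Test}(H)$, and output $H$ if the answer is "equal".

After each round, discard the members of $S$ that contradict an answer. Every step is effective, since it involves only Boolean combinations of finitely many regular languages.

A round of the first kind leaves $S$ non-empty and multiplies its size by at most $1-1/s$. An unsuccessful round of the second kind leaves fewer than $|S|/s$ members. This is clear for a counterexample in $\partial^+H$. For a counterexample $P\in\partial^-H$, all surviving members meet $P$, so by directedness they share a word of $P$. That word is outside $H$, and hence belongs to fewer than $|S|/s$ members.

Phase $N$ thus has at most $s\ln|\mathcal C_N|$ rounds of the first kind and $1+\log|\mathcal C_N|/\log s$ tests. Once $N\ge n(U)$, the set $U$ belongs to $S$ and is never discarded, so that phase outputs $U$. Over all phases, there are $O(skn\log n)$ rounds of the first kind, and the number of tests is
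$$e=O\!\left(\log n+\frac{kn\log n}{\log s}\right).$$

For item 2, take $s=2$ and use Proposition 11. The waste is $O(\Delta(U)\,kn\log n)=O(k^3n\ell\log n)$.

For item 3, take $s=\lceil\sqrt\ell\,\rceil$ and use Proposition 10. Since $\ell\le2n$, the expected waste is
$$O(\sqrt\ell\,kn\log n)+(\Delta(U)+1)e=O(k^3n\ell\log n/\log\ell).\qquad∎$$

## 6 Lower bounds on wasted queries

We now construct families in which any query that gives information has a good chance of being wasted.

Let $A$ be a finite set of *addresses* and $O$ a finite set of *options*. Consider pairwise distinct upward-closed sets $U_o$, indexed by the maps $o\colon A\to O$. An ideal is a *probe of $x$ at $u$* if its answer for $U_o$ depends on $o$, but only through whether $o(u)=x$.

**Lemma 14.** *Suppose that every ideal whose answer depends on $o$ is a probe. Suppose also that each probe at $u$ has at least $r\ge2$ options $y$ such that it lies outside $\partial U_o$ whenever $o(u)=y$. Then, for uniformly random $o$, every Las Vegas algorithm wastes on average at least $|A|\lfloor r^2/4\rfloor/|O|$ queries.*

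*Proof.* Fix $u$, the values of $o$ at the other addresses, and the random bits of the algorithm. Let $t=\lfloor r/2\rfloor$. Run the algorithm, answering each probe of $x$ at $u$ as if $o(u)\ne x$, until it has asked $t$ distinct probes at $u$. It does reach this point, since until then at least two targets are consistent with all answers.

For each option $y$ not tested by these $t$ probes, the run with $o(u)=y$ begins in the same way. Each of the $t$ probes is wasted for at least $r-t$ such options. The average waste at $u$ is therefore at least $t(r-t)/|O|=\lfloor r^2/4\rfloor/|O|$. Average over what was fixed, and sum over $u$. ∎

In both constructions below, $U_o$ contains all sufficiently long words. Every product with a star then meets every $U_o$, so only principal ideals need attention.

*Proof of Theorem 3, item 1.* Let $\Sigma$ be the disjoint union of three sets $X,Z_0,Z_1$ of $p$ letters each. Every letter of $Z_0$ is below every letter of $Z_1$, and there are no other strict relations. Take $A=X^2$ and $O=Z_0\cup Z_1$. Writing $\triangle$ for symmetric difference, set
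$$U_o=\Sigma^{\ge4}\cup\{uz\mid u\in A,\ z\in Z_1\mathbin\triangle\{o(u)\}\}.$$
This set is upward-closed, and $\ell(U_o)\le4$. Its residuals are $U_o$ itself, at most $p$ residuals by a letter of $X$, at most $2p$ by an address, and the sets $\Sigma^{\ge j}$ for $0\le j\le3$. Thus $n(U_o)\le3p+5$.

The only informative queries are the ${\downarrow}uz$ with $u\in A$ and $z\in O$, and these are probes of $z$ at $u$. If $z\in Z_0$ and $o(u)\in Z_1$, then $uz<u\,o(u)\notin U_o$. If $z\in Z_1$ and $o(u)\in Z_0$, then $uz>u\,o(u)\in U_o$. In both cases the probe is wasted.

Lemma 14 applies with $r=p$, and gives an average waste of $\Omega(p^3)$. Take $p=\lfloor(n-5)/3\rfloor$. ∎

Over a fixed alphabet, we replace the complete bipartite order on $Z_0\cup Z_1$ by the checksum of single-deletion codes [12].

*Proof of Theorem 3, item 2.* Let $m\ge12$. Let $Z$ be the set of binary words of length $m-1$ or $m$ without three equal consecutive letters. The *type* of $z\in Z$ is $(|z|,\sigma(z))$, where
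$$\sigma(z)=\sum_i i\,z_i\bmod(m+1).$$
Two words of $Z$ are *neighbours* if they differ by one deletion.

*Every $z\in Z$ has at least $\lfloor m/6\rfloor$ neighbours.* The word $z$ has at least $|z|/2$ runs of equal letters. Suppose $|z|=m-1$. We can double a run of length one, or insert the other letter in the middle of a run of length two. Suppose $|z|=m$. Among any three consecutive runs, either one has length two and can be shortened, or all have length one and the middle one can be deleted. In both situations, different runs give different neighbours.

*Distinct neighbours of a word have distinct types.* Let $y$ be obtained by one deletion from $z$, where $|z|=m$. Write $|z|_1$ for the number of ones in $z$. The difference $\sigma(z)-\sigma(y)$, read in $\{0,\dots,m\}$, equals

- the number of ones to the right of the deleted letter, if that letter is 0;
- $|z|_1=|y|_1+1$ plus the number of zeros to its left, if that letter is 1.

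Given $y$, the two ranges of values are disjoint, and the difference determines $z$. Given $z$, the ranges share only the value $|z|_1$, which corresponds to deleting from the first run. So the difference also determines $y$.

*The family.* Let $\Sigma=\{0,1,\#\}$, $A=\{0,1\}^h$ and $L=h+1+m$. Let $O$ be the set of types that occur, so that $|O|\le2m+2$. Define
$$U_o=\Sigma^{\ge L}\mathbin\triangle\{u\#z\mid u\in A,\ z\in Z\text{ has type }o(u)\}.$$
Upward closure could only fail if an added word $u\#z$ of length $L-1$ lay below a removed word $u'\#z'$ of length $L$. The separator would force $u=u'$, which is impossible since $o(u)$ fixes the length. The sets $U_o$ are pairwise distinct, and $\ell(U_o)\le L+1$.

The informative queries are the ${\downarrow}(u\#z)$ with $u\in A$ and $z\in Z$. Each is a probe of the type of $z$ at $u$. Suppose $o(u)$ is the type of a neighbour $z'$ of $z$. Then $u\#z'$ is either a strictly larger word outside $U_o$, or a strictly smaller word inside $U_o$. The probe is therefore wasted. Lemma 14, with $r=\lfloor m/6\rfloor$, gives an average waste of $\Omega(2^hm)$.

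*The number of states.* Fix $g\le h$. We count residuals, sharing the last levels of the address as is usual for decision diagrams.

- There are fewer than $2^{h-g+1}$ address prefixes of length at most $h-g$.
- For $j\le g$, the residual by an address prefix of length $h-j$ is determined by a map $\{0,1\}^j\to O$. These give at most $2(2m+2)^{2^g}$ residuals in all.
- After the separator, it suffices to remember the prescribed length, the current position, the missing part of the checksum and the last two letters. This gives $O(m^2)$ residuals.
- Every other residual is $\Sigma^{\ge j}$ for some $j\le L$.

Hence
$$n(U_o)\le2^{h-g+1}+2(2m+2)^{2^g}+O(m^2+h).$$

Now let $C\log n\le\ell\le\sqrt n$. Take $m=\lfloor c\ell\rfloor$ for a small absolute constant $c>0$. Let $g$ be the largest integer with $(2m+2)^{2^g}\le n/8$, and let $h=g+\lfloor\log(n/8)\rfloor$. For $C$ large enough, we have $m\ge12$, $g\ge0$ and $h\le2\log n$. It follows that $n(U_o)\le n$ and $\ell(U_o)\le\ell$. Finally $2^g=\Omega(\log n/\log\ell)$, so $2^hm=\Omega(n\ell\log n/\log\ell)$. ∎

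## 7 Back to tuples of integers

The query analysis of the walk uses words only through Proposition 8. It therefore applies to the original Valk-Jantzen lemma, where any encoding can play the role of automata. The border is defined as before.

**Corollary 15.** *Fix a computable map from binary strings to finite bases that gives every upward-closed subset of $\mathbb N^d$ at least one name. There is a deterministic algorithm that computes the minimal basis of any such set $U$ with $\beta(U)+O(d(K+1))$ ideal queries, where $K$ is the unknown length of a shortest name of $U$.*

*Proof.* The ideals of $\mathbb N^d$ are the sets $\{x\mid x\le z\}$ with $z\in(\mathbb N\cup\{\infty\})^d$. A step chooses a coordinate uniformly, and subtracts one from it (down) or adds one to it (up). It fails if that coordinate is respectively $0$ or $\infty$. When a principal ideal meeting $U$ is not minimal, or an ideal disjoint from $U$ is not maximal, one of the $d$ steps witnesses this. Proposition 8 thus holds with $\Delta(U)=d$.

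Let $\mathcal C_t$ consist of the sets with a name of length less than $t$, so that $\log|\mathcal C_t|\le t$. Let $n(V)$ be the least $t$ with $V\in\mathcal C_t$. Borders and Boolean combinations are computable from bases, and the proofs of Lemmas 4 and 9 and of Proposition 11 apply unchanged. The halving algorithm with $s=2$ has $O(K+1)$ rounds, and Proposition 11 bounds the waste by $O(d(K+1))$. ∎

## 8 Conclusion and further work

In the generalized Valk-Jantzen lemma for words, finding an unknown set takes only polynomially many more queries than verifying a correct guess. This is achievable in expected time linear in the size of the border, up to a factor polynomial in the automaton. Three questions remain open.

- *Long border elements.* Over three letters, the worst-case waste is $\Theta(n\ell\log n/\log\ell)$ for $C\log n\le\ell\le\sqrt n$. In terms of $n$ alone, our bounds place it between $\Omega(n^{3/2})$ and $O(n^2)$.
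- *Efficient derandomization.* Polynomial waste and time $\beta(U)\cdot\mathrm{poly}(k,n)$ can each be obtained deterministically. We obtain both together only with randomness.
- *Trees and infinite alphabets.* For these settings, raised in [3], an analogue of Proposition 8 would make the same equivalence test available.

## References

1. P. A. Abdulla, A. Collomb-Annichini, A. Bouajjani, B. Jonsson. Using forward reachability analysis for verification of lossy channel systems. *Formal Methods in System Design* 25, 2004.
2. D. Angluin. Learning regular sets from queries and counterexamples. *Information and Computation* 75, 1987.
3. Q. Aristote. Active learning of upward-closed sets of words. *CALCO 2025*, LIPIcs 342, article 16. arXiv:2504.21429.
4. N. H. Bshouty, S. A. Goldman, T. R. Hancock, S. Matar. Asking questions to minimize errors. *Journal of Computer and System Sciences* 52, 1996.
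5. O. Coudert, J. C. Madre. Implicit and incremental computation of primes and essential primes of Boolean functions. *DAC*, 1992.
6. D. N. Gainanov. On one criterion of the optimality of an algorithm for evaluating monotonic Boolean functions. *USSR Computational Mathematics and Mathematical Physics* 24, 1984.
7. J. Goubault-Larrecq. On a generalization of a result by Valk and Jantzen. Research Report LSV-09-09, ENS Cachan, 2009.
8. J. Goubault-Larrecq, S. Halfon, P. Karandikar, K. Narayan Kumar, Ph. Schnoebelen. The ideal approach to computing closed subsets in well-quasi-orderings. In *Well-Quasi Orders in Computation, Logic, Language and Reasoning*, Springer, 2020.
9. D. Gunopulos, R. Khardon, H. Mannila, S. Saluja, H. Toivonen, R. S. Sharma. Discovering all most specific sentences. *ACM Transactions on Database Systems* 28, 2003.
10. T. Hegedüs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.
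11. S. Kurz. Competitive learning of monotone Boolean functions. arXiv:1401.8135, 2014.
12. V. I. Levenshtein. Binary codes capable of correcting deletions, insertions, and reversals. *Soviet Physics Doklady* 10, 1966.
13. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning* 2, 1988.
14. N. Littlestone, M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.
15. H. Mannila, H. Toivonen. Levelwise search and borders of theories in knowledge discovery. *Data Mining and Knowledge Discovery* 1, 1997.
16. S. M. Mousawi, P. San Pietro, S. Zilles. Learning shuffle ideals with membership queries and contrastive examples. arXiv:2609.32820, 2026.
17. R. L. Rivest, R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation* 103, 1993.
18. R. Valk, M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica* 21, 1985.
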